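\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Nh}{\mathcal N_h}

\title{Monotone Schemes on Star-Shaped Networks without Consistency at the Vertex: Effective Junction Conditions and Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local monotone schemes for possibly degenerate Bellman--Isaacs equations with bounded Lipschitz coefficients on a star-shaped network. The schemes commute with constants and are consistent along the edges, but need not be consistent with any condition at the vertex. A discrete Dirichlet problem attaches to each scheme an effective junction condition, which is a nonlinear version of the sticky and Kirchhoff conditions. We prove that discrete solutions obeying a Lipschitz bound at the vertex, and at the initial time if there is one, approximate Lipschitz viscosity solutions of the effective problem. The order in the stencil width is $1/2$ for stationary equations, which is optimal in this class, and $1/4$ for evolution equations. If every edge is uniformly elliptic or coercive, the same junction conditions describe all continuous local monotone semigroups that commute with constants and solve the edge equations. In the uniformly elliptic case this correspondence is one-to-one, giving a nonlinear counterpart of Feller's classification, and a stable scheme converges if and only if its effective conditions do. As an application, we exhibit a classical semi-Lagrangian scheme with a linear vertex rule whose limit has a nonlinear junction condition.
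\end{abstract}

\section{Introduction}
A differential equation on a network has to be completed by a condition at each vertex. Two questions then arise: which conditions are possible, and which one is produced by a given microscopic model of the junction? For first-order Hamilton--Jacobi equations with quasi-convex coercive Hamiltonians, Imbert and Monneau \cite{IM} reduced general junction conditions to a one-parameter family. Lions and Souganidis \cite{LS} treated Kirchhoff conditions without convexity. We refer to \cite{BCh} for an account of this theory.

For linear second-order equations the first question has a classical answer. By the work of Feller \cite{Fe} and its extensions to graphs \cite{FW,KPS}, a conservative diffusion with continuous paths is described at a vertex by redistribution weights and a stickiness parameter; see also \cite{BC}. Concerning the second question, scaling limits of random walks perturbed near a vertex are discussed in \cite{Pi}, and a convergence criterion for linear diffusions on a star is given in \cite{KT}.

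For controlled diffusions, the convergence of a numerical scheme is usually obtained from monotonicity, stability and consistency \cite{BS}. Basti, Berry and Camilli \cite{BBC} carried out this program for Hamilton--Jacobi--Bellman equations on a star with a linear sticky or Kirchhoff condition. They achieve consistency at the vertex through a lattice on which the chain never overshoots the junction. The construction uses a positive, constant and uncontrolled diffusion coefficient on each edge, and the convergence is proved without a rate. If the diffusion is controlled, or if the usual Euler--Maruyama step is taken, the chain overshoots. A boundary layer appears, and the rule at the vertex no longer tells us which problem is being solved.

The main purpose of this paper is to show that consistency at the vertex can be dispensed with. We consider Bellman--Isaacs operators on a star, with bounded Lipschitz coefficients and with no convexity or nondegeneracy. The scheme is local and monotone, commutes with constants, and is consistent on the edges. Within one stencil width $\eps$ of the vertex it is otherwise arbitrary. From a discrete Dirichlet problem in a small ball we construct an effective condition
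\[
B\bigl(\partial_tu,\partial_xu^1,\dots,\partial_xu^N\bigr)=0,
\]
where $B$ is an inf-sup of sticky conditions. Theorem~\ref{thm:main} compares a Lipschitz viscosity solution of the effective problem with a discrete solution that satisfies a Lipschitz bound at the vertex and, for evolution equations, at the initial time. The error is $O(\eps^{1/2})$ for stationary problems, which is optimal in this class of schemes, and $O(\eps^{1/4})$ for evolution problems. The same bounds hold for schemes that are consistent with a prescribed nonlinear junction condition.

Our second result answers the first question for nonlinear equations. Suppose that every edge is uniformly elliptic or coercive. Then every continuous monotone semigroup that commutes with constants, solves the edge equations and is local at the vertex is given by one of these conditions (Theorem~\ref{thm:feller}). No generator at the vertex is assumed to exist. If all edges are uniformly elliptic, the condition is unique, and a scheme that is stable in the sense of Definition~\ref{def:stable} converges if and only if its effective conditions converge (Theorem~\ref{thm:lax}).

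The effective condition can differ from the intended one. Take the control problem and the vertex rule of \cite{BBC}, and use on the edges the classical semi-Lagrangian step $x+hb\pm\sigma\sqrt h$ of \cite{CF}, stopped at the vertex. If the drift can take both signs there, the scheme converges to a problem with a nonlinear junction condition, in which the controller may double the weight of any edge at no cost. Re-emitting the chain at half the distance restores the intended limit (Theorem~\ref{thm:euler}).

The closest error estimates that we know are the following. For first-order equations on junctions, Guerand and Koumaiha \cite{GK} treat quasi-convex Hamiltonians, and Morfe \cite{Mo} treats Kirchhoff conditions without convexity, obtaining in the stationary case the order $1/2$ of \cite{CL}. Jakobsen \cite{Ja} treats stationary degenerate Isaacs equations on the line. All these works concern consistent schemes, and we know of no earlier rate for degenerate nonlinear second-order equations on networks. The closest nonlinear classification is due to Cardaliaguet \cite{Ca}, for scale-invariant semigroups of convex first-order equations on two half-lines.

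Several of our tools are borrowed. Doubling only the time variable at a junction comes from \cite{LS}, the use of critical slopes from \cite{IM,LS}, and truncated cell problems from homogenization at junctions \cite{AT,GIM}. The passage from a semigroup to viscosity inequalities follows \cite{AGLM}. The error estimate rests on two further observations. In one dimension, the sup-convolution of a subsolution is an approximate subsolution of every consistent monotone scheme, without convexity. Moreover, it can be arranged to carry a critical slope from the vertex up to a mesoscopic distance, where the boundary layer of the scheme is negligible.

Section~\ref{sec:prelim} introduces the equations and the junction conditions. In Section~\ref{sec:scheme} we define the effective condition and prove the error estimates and the convergence criterion. Section~\ref{sec:feller} contains the classification of semigroups, and Section~\ref{sec:euler} the application to the Euler--Maruyama scheme. The technical proofs are collected in two appendices.

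\section{Networks, Junction Conditions and Viscosity Solutions}\label{sec:prelim}
The network $\Gamma$ consists of half-lines $\Gamma^\iota=[0,+\infty)$, $\iota\in\mathcal I=\{1,\dots,N\}$, glued at their common origin $O$. It carries the geodesic distance, and $|x|$ is the distance from $x$ to $O$. We write $v^\iota$ for the restriction of $v$ to $\Gamma^\iota$, and $\|\cdot\|$ for the supremum norm. The space $BUC(\Gamma)$ consists of the bounded uniformly continuous functions, and $C^2(\Gamma)$ of the continuous functions that are $C^2$ on each closed edge. We set $Dv=(\partial_xv^\iota(0))_{\iota\in\mathcal I}$. For $p\in\R^N$ we let $|p|=\max_\iota|p^\iota|$ and $\ell_p(\iota,x)=p^\iota x$. The vector $p+c$ is obtained by adding $c\in\R$ to every component.

On each edge we consider the operator
\[
F^\iota(x,p,X)=\inf_{a'\in A'}\sup_{a\in A}\Bigl\{-\tfrac12\sigma^\iota(x,a,a')^2X-b^\iota(x,a,a')p-f^\iota(x,a,a')\Bigr\},
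\]
where $A,A'$ are nonempty sets. We fix $K\ge1$. The first assumption below is always in force, while the second is used only where it is stated.
\begin{enumerate}
\item[\bf(H1)] The functions $\sigma^\iota,b^\iota,f^\iota$ are bounded by $K$ and $K$-Lipschitz in $x$.
\item[\bf(H2)] Each edge is either \emph{elliptic}, meaning that $\sigma^\iota\ge1/K$, or \emph{coercive}, meaning that $F^\iota(x,p,X)\ge|p|/K-K$.
\end{enumerate}
Coercive edges include those on which a single controller can switch off the noise and move in either direction. We set $F^\iota(x,\cdot)=F^\iota(0,\cdot)$ for $x<0$. By (H1), each $F=F^\iota$ is nonincreasing in $X$ and
\begin{equation}\label{eq:F1}
|F(x,p,X)-F(y,q,Y)|\le C\bigl(|p-q|+|X-Y|+|x-y|(1+|p|+|X|)\bigr).
\end{equation}
Moreover, if $r>0$ and $Y\zeta^2\le X\xi^2+\frac2r(\xi-\zeta)^2$ for all $\xi,\zeta\in\R$, then
\begin{equation}\label{eq:F2}
F(x,p,X)\le F(y,p,Y)+C\bigl(|x-y|^2/r+|x-y|(1+|p|)\bigr).
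\end{equation}
Under (H2) we use the barrier $\beta(x)=\beta_0(1-e^{-4K^3x})$. Given $M>0$, for large $\beta_0$ we have $\beta(1)>2M$ and, for $y\ge0$ and $0\le x\le2$,
\begin{equation}\label{eq:barrier}
\begin{aligned}
F^\iota(y,\beta'(x),\beta''(x))&>M&&\text{on every edge},\\
F^\iota(y,-\beta'(x),-\beta''(x))&<-M&&\text{on every elliptic edge}.
\end{aligned}
\end{equation}

\begin{defi}
A \emph{junction function} is a map $B:\R\times\R^N\to\R$ such that $B(\tau,p)$ is nondecreasing in $\tau$, nonincreasing in each $p^\iota$, and
\begin{equation}\label{eq:normal}
B(\tau+c,p-c)=B(\tau,p)+c\qquad\text{for all }c\in\R.
\end{equation}
The set of junction functions is denoted by $\mathcal B$.
\end{defi}

Condition \eqref{eq:normal} is a normalization. Suppose that $G$ has the same monotonicity and that $c\mapsto G(\tau-c,p+c)$ is always strictly decreasing and has a zero. This zero defines a junction function with the same sign as $G$, which we call the \emph{normalization} of $G$.

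Junction functions are $1$-Lipschitz for the maximum norm. Hence a subset of $\mathcal B$ on which $B(0,0)$ is bounded is relatively compact for locally uniform convergence. We also have
\[
B(\tau,p)=\inf_{(\tau',p')}\ \sup_{(\eta,\gamma)}\bigl\{\eta(\tau-\tau')-\gamma\cdot(p-p')+B(\tau',p')\bigr\},
\]
where $(\eta,\gamma)$ ranges over the probability vectors in $\R^{1+N}$. Thus $\mathcal B$ consists of sticky conditions whose stickiness, weights and cost are chosen in a game.

For $B\in\mathcal B$ and $\lambda>0$, we study the stationary problem
\begin{equation}\label{eq:stat}
\lambda u+F^\iota(x,\partial_xu,\partial_{xx}u)=0\quad(x>0,\ \iota\in\mathcal I),\qquad B(\lambda u,Du)=0\quad\text{at }O,
\end{equation}
and the evolution problem
\begin{equation}\label{eq:evol}
\partial_tu+F^\iota(x,\partial_xu,\partial_{xx}u)=0\quad(x>0,\ \iota\in\mathcal I),\qquad B(\partial_tu,Du)=0\quad\text{at }O.
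\end{equation}
The condition of \cite{BBC} corresponds to the normalization of $\eta(\tau-\theta)-\sum_\iota\gamma^\iota\sigma^\iota p^\iota$.

\begin{defi}\label{def:visc}
A continuous function $u$ is a viscosity subsolution of \eqref{eq:stat} if the following holds whenever $\varphi\in C^2(\Gamma)$ and $u-\varphi$ has a local maximum at $x$. With $\tau=\lambda u(x)$, we have $\tau+F^\iota(x,\partial_x\varphi,\partial_{xx}\varphi)\le0$ if $x\in\Gamma^\iota\setminus\{O\}$, and
\[
\min\Bigl\{B(\tau,D\varphi),\ \min_{\iota\in\mathc I}\bigl[\tau+F^\iota(0,\partial_x\varphi^\iota(0),\partial_{xx}\varphi^\iota(0))\bigr]\Bigr\}\le0\qquad\text{if }x=O.
\]
For supersolutions, maxima and minima are exchanged and the inequalities are reversed. For \eqref{eq:evol} we use test functions that are continuous and $C^{1,2}$ on each closed edge, at times $t>0$, with $\tau=\partial_t\varphi$. A \emph{Lipschitz solution} is a sub- and supersolution that is bounded and Lipschitz on $\Gamma$, respectively on each strip $[0,T]\times\Gamma$.
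\end{defi}

\begin{defi}\label{def:semigroup}
A family $(S_t)_{t\ge0}$ of maps of $BUC(\Gamma)$ into itself is a \emph{junction semigroup} if:
\begin{enumerate}
\item[(C1)] $S_0$ is the identity, $S_{t+s}=S_tS_s$, and $t\mapsto S_tv$ is continuous for every $v$;
\item[(C2)] $S_t$ is order preserving and $S_t(v+c)=S_tv+c$ for $c\in\R$;
\item[(C3)] every orbit $(t,x)\mapsto S_tv(x)$ is a viscosity solution of $\partial_tu+F^\iota=0$ on each open edge;
\item[(C4)] if $v=w$ near $O$, then $S_tv(O)-S_tw(O)=o(t)$ as $t\to0$.
\end{enumerate}
\end{defi}

Maps satisfying (C2) are nonexpansive. Condition (C4) excludes jumps from the vertex.

Let $\mathcal D_B$ be the set of $v\in C^2(\Gamma)$ that are bounded together with their first two derivatives, are affine on each edge near $O$, and satisfy $B(\tau_0,Dv)=0$ for some $\tau_0$. By \eqref{eq:normal} the function $B$ has a zero, so $\mathcal D_B$ is dense in $BUC(\Gamma)$. The next result is proved in Appendix~\ref{app:wp}. Its proof uses Theorem~\ref{thm:main}, which does not depend on it.

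\begin{prop}\label{prop:wp}
Assume {\rm(H1)--(H2)} and let $B\in\mathcal B$.
\begin{enumerate}
\item[\rm(i)] Problem \eqref{eq:stat} has a unique Lipschitz solution. Its supremum norm and Lipschitz constant are bounded in terms of $K$, $\lambda$ and an upper bound for $|B(0,0)|$.
\item[\rm(ii)] There is a unique junction semigroup $S^B$ whose orbits starting in $\mathcal D_B$ are Lipschitz solutions of \eqref{eq:evol}. All its orbits are viscosity solutions, and every Lipschitz solution is an orbit.
\item[\rm(iii)] If all edges are elliptic, then $S^B=S^{B'}$ implies $B=B'$.
\end{enumerate}
\end{prop}

\section{Approximation of the equation on the network: arbitrary vertex rules}\label{sec:scheme}
We begin with the class of schemes and their effective junction conditions. We then prove the error estimates and deduce the convergence criterion.

\subsection{Formulation of the scheme and of the effective condition}
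Let $0<h\le\eps\le1$. The \emph{grid} is a set $\Gamma_h\subset\Gamma$ that contains $O$ and meets every closed interval of length $\eps$ on every edge. The choice $\Gamma_h=\Gamma$ is allowed. The \emph{vertex layer} is a set
\[
\Nh=\{(\iota,x)\in\Gamma_h:\ x\le\eps^\iota\},\qquad 0\le\eps^\iota\le\eps.
\]
A \emph{scheme} with time step $h$ and width $\eps$ is an operator $\Th$, acting on the locally bounded functions on $\Gamma_h$, with the following properties. Here locally bounded means bounded on bounded sets.
\begin{enumerate}
\item[\bf(S1)] $\Th$ is order preserving, $\Th(v+c)=\Th v+c$ for $c\in\R$, and $\Th0$ is bounded.
\item[\bf(S2)] $\Th v(x)$ depends only on the values of $v$ within distance $\eps$ of $x$. If $x\notin\Nh$, it depends only on those of these values that are taken on the closed edge of $x$.
\item[\bf(S3)] If $(\iota,x)\in\Gamma_h\setminus\Nh$ and $P$ is a polynomial of degree at most two on $\Gamma^\iota$, then
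\[
\Bigl|\frac{P(x)-\Th P(x)}h-F^\iota(x,P'(x),P'')\Bigr|\le K\eps\bigl(1+|P'(x)|+|P''|\bigr).
\]
\end{enumerate}
No consistency is imposed on $\Nh$. For the Markov chain of \cite{BBC} and for Euler schemes with bounded increments, $\eps$ is a multiple of $\sqrt h$.

The discrete stationary and evolution problems are
\begin{gather}
(1+\lambda h)u_h=\Th u_h,\label{eq:dstat}\\
u_h(s+h,\cdot)=\Th u_h(s,\cdot),\qquad s\in h\mathbb N.\label{eq:devol}
\end{gather}
Since $\Th$ is nonexpansive, \eqref{eq:dstat} has a unique bounded solution.

Fix a radius $r\in[\eps,1]$. For $(\tau,p)\in\R\times\R^N$, let $W=W_{\tau,p}$ solve the \emph{cell problem}
\begin{equation}\label{eq:cell}
(1+h)W+h\tau=\Th W\quad\text{for }|x|\le r,\qquad W=\ell_p\quad\text{for }|x|>r.
\end{equation}
This is a fixed point problem for an order preserving contraction. It therefore has a unique solution, depending continuously on $(\tau,p)$, and it satisfies the comparison principle. In particular, $W_{\tau,p}$ is nonincreasing in $\tau$ and nondecreasing in $p$, and
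\[
W_{\tau-c,p+c}\ge W_{\tau,p}+cr\qquad\text{for }c\ge0.
\]

\begin{defi}
The \emph{effective junction function} $B_{h,r}\in\mathcal B$ is the normalization of $-W_{\tau,p}(O)$. In other words, $B_{h,r}(\tau,p)$ is the unique $c$ such that $W_{\tau-c,p+c}(O)=0$.
\end{defi}

To treat consistent and inconsistent schemes together, let $B\in\mathcal B$ and $R>0$. We call $\Delta\ge0$ a \emph{defect in the range $R$} if one of the following two conditions holds.
\begin{enumerate}
\item[\bf(D1)] $|B_{h,r}(\tau,p)-B(\tau,p)|\le\Delta$ whenever $|\tau|,|p|\le R$.
\item[\bf(D2)] Whenever $x\in\Nh$ and $|\tau|,|p|\le R$, the inequality $\Th\ell_p(x)\le\ell_p(x)+h\tau$ implies $B(\tau,p)\ge-\Delta$, and the inequality $\Th\ell_p(x)\ge\ell_p(x)+h\tau$ implies $B(\tau,p)\le\Delta$.
\end{enumerate}
Every scheme satisfies (D1) with $B=B_{h,r}$ and $\Delta=0$. Condition (D2) expresses consistency at the vertex. The chain of \cite{BBC} satisfies it with $\Nh=\{O\}$ and $\Delta=O(\eps)$.

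\subsection{Error estimates}
The only spatial regularity that we require of a discrete solution is the bound
\begin{equation}\label{eq:vertex}
|v(x)-v(O)|\le L(|x|+\eps),\qquad x\in\Gamma_h.
\end{equation}
Some condition of this kind is needed, since (S1)--(S3) allow rules that disconnect the edges.

\begin{thm}\label{thm:main}
Assume {\rm(H1)} and let $L,\lambda,T>0$. There exist $C,R>0$, depending only on $K,L,\lambda,T$, such that the following holds for every scheme satisfying {\rm(S1)--(S3)}, every $r\in[\eps,1]$, every $B\in\mathcal B$ and every defect $\Delta$ in the range $R$.
\begin{enumerate}
\item[\rm(i)] Let $u$ be an $L$-Lipschitz viscosity solution of \eqref{eq:stat}, and let $u_h$ solve \eqref{eq:dstat} and satisfy \eqref{eq:vertex}. If both are bounded by $L$, then
\[
\sup_{\Gamma_h}|u_h-u|\le C\Bigl(r+\frac\eps r+\Delta\Bigr).
\]
\item[\rm(ii)] Let $u$ be an $L$-Lipschitz viscosity solution of \eqref{eq:evol} on $[0,T+1]\times\Gamma$. Let $u_h$ solve \eqref{eq:devol}, and suppose that, for $s\in h\mathbb N\cap[0,T]$, the function $u_h(s,\cdot)$ satisfies \eqref{eq:vertex} and $\|u_h(s,\cdot)-u_h(0,\cdot)\|\le L(s+\eps)$. If both are bounded by $L$, then for these $s$
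\[
\sup_{\Gamma_h}|u_h-u|(s,\cdot)\le\sup_{\Gamma_h}|u_h-u|(0,\cdot)+C\Bigl(r^{1/3}+\frac\eps r+\Delta\Bigr).
\]
\end{enumerate}
\end{thm}

For $B=B_{h,r}$, and for consistent schemes with $\Delta=O(\eps)$, the choices $r=\eps^{1/2}$ in (i) and $r=\eps^{3/4}$ in (ii) give the orders $1/2$ and $1/4$.

The proof uses two lemmas, which are established in Appendix~\ref{app:error}. The first turns viscosity subsolutions into discrete ones. As in \cite{CIL}, $J^{2,+}$ denotes the second-order superjet.

\begin{lem}\label{lem:conv}
Let $U$ be $L$-Lipschitz on $J=[0,+\infty)$ or on $J=\R$. For $r\in[\eps,1]$ and $|z|\le Lr$, set
\begin{equation}\label{eq:supconv}
w(x)=\max_{y\in J}\Bigl\{U(y)-\frac{(x-z-y)^2}{2r}\Bigr\},\qquad x\in\Gamma^\iota.
\end{equation}
Let $(\iota,x_0)\in\Gamma_h\setminus\Nh$ and $\tau\in\R$. Suppose that, for every $x>0$ with $|x-x_0|\le\eps$, every maximizer $y$ is interior to $J$ and satisfies $\tau+F^\iota(y,q,Y)\le0$ for all $(q,Y)\in J^{2,+}U(y)$. Then
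\[
\Th w(x_0)\ge w(x_0)+h\bigl(\tau-C(r+\eps/r)\bigr),
\]
where $C$ depends only on $K$ and $L$.
\end{lem}

The second lemma is a quantitative maximum principle on the whole network.

\begin{lem}\label{lem:core}
For every $L\ge1$ there exist $\Lambda,C_1>0$, depending only on $K$ and $L$, with the following property. Let $r+\eps/r\le1/C_1$, and let $\Delta$ be a defect in the range $L+1$. Let $U,\tau:\Gamma\to\R$ be $L$-Lipschitz with $|\tau|\le L$. Let $V:\Gamma_h\to\R$ satisfy \eqref{eq:vertex} and $m:=\sup_{\Gamma_h}(U-V)<\infty$, and put
\[
\mathcal C=\{x\in\Gamma_h:\ U(x)-V(x)\ge m-\Lambda r\}.
\]
Suppose that, for some $\kappa>0$:
\begin{enumerate}
\item[\rm(a)] at every point within distance $\Lambda r$ of $\mathcal C$, the function $U$ is a viscosity subsolution of
\[
\tau(x)+F^\iota(x,\partial_xU,\partial_{xx}U)\le-\kappa,\qquad B(\tau(O),DU)\le-\kappa;
\]
\item[\rm(b)] $\Th V\le V+h\tau$ on $\mathcal C$.
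\end{enumerate}
Then $\kappa\le C_1(r+\eps/r)+\Delta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $r+\eps/r$ is small, since otherwise the estimates follow from the bounds on $u$ and $u_h$.

It suffices to bound $u-u_h$ from above. Indeed, changing the sign of the solutions replaces $F$, $B$, $\Th$ by $-F(x,-p,-X)$, $-B(-\tau,-p)$, $-\Th(-\,\cdot)$. This preserves (S1)--(S3) and the defect. It also preserves \eqref{eq:F1}, \eqref{eq:F2} and the monotonicity in $X$, which are the only properties of $F$ used in the lemmas.

Let $\chi(x)=1-e^{-|x|}$. Adding $\kappa\chi$ to a test function increases each of its slopes at $O$ by $\kappa$, and changes $F^\iota$ by at most $C_0\kappa$, where $C_0$ depends on $K$. By \eqref{eq:normal}, we obtain the following observation. If a function satisfies the subsolution inequalities of Definition~\ref{def:visc} with a number $\tau'\ge\tau+(1+C_0)\kappa$ in place of $\tau$, then its sum with $\kappa\chi$ satisfies the inequalities in (a).

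\medskip\noindent\emph{Stationary case.}
Let $e=\sup_{\Gamma_h}(u-u_h)$. We apply Lemma~\ref{lem:core} to
\[
U=u+\kappa\chi,\qquad V=u_h,\qquad \tau=\lambda u-(1+C_0)\kappa,\qquad \kappa=\frac{\lambda(e-\Lambda r)}{1+\lambda+C_0}.
\]
If $e\le\Lambda r$ there is nothing to prove. Otherwise $0<\kappa\le2L$, so the bounds required by the lemma hold with a constant that depends on $K,L,\lambda$ and not on $\Lambda$. Condition (a) follows from the observation. Since $m\ge e$, on $\mathcal C$ we have
\[
\frac{\Th u_h-u_h}h=\lambda u_h\le\lambda(u+\kappa-e+\Lambda r)=\tau,
\]
which is (b). The lemma gives (i).

\medskip\noindent\emph{Evolution case.}
Put $\delta=r^{1/3}$ and $\kappa=C_2(\delta+\eps/r)+\Delta$, with $C_2$ large. We may assume $\kappa\le1$. Let $\tilde u=u+\kappa\chi$ and $\mu=(C_0+3)\kappa$, and consider
\[
\Psi(t,s,x)=\tilde u(t,x)-u_h(s,x)-\frac{(t-s)^2}{2\delta}-\mu s
\]
for $t\in[0,T+1]$, $s\in h\mathbb N\cap[0,T]$ and $x\in\Gamma_h$. Choose $(t_0,s_0,x_0)$ with $\Psi(t_0,s_0,x_0)\ge\sup\Psi-r$ and with $t_0$ optimal for $(s_0,x_0)$. Then $\tau_0=(t_0-s_0)/\delta$ satisfies $|\tau_0|\le2L$.

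If $s_0\le(2L+1)\delta$, the bounds in time give
\[
\sup\Psi\le\sup_{\Gamma_h}|u-u_h|(0,\cdot)+C\delta+\kappa,
\]
and (ii) follows by taking $t=s$. We show that the other case is impossible.

Suppose that $s_0>(2L+1)\delta$, and define
\begin{align*}
\phi(t)&=\tau_0(t-t_0)+\tfrac2\delta(t-t_0)^2,& U&=\max_t\,(\tilde u(t,\cdot)-\phi(t)),\\
\psi(s)&=(\tau_0-\mu)(s-s_0)-\tfrac2\delta(s-s_0)^2,& V&=\min_s\,(u_h(s,\cdot)-\psi(s)).
\end{align*}
The function $U$ is $(L+1)$-Lipschitz, and $V$ satisfies \eqref{eq:vertex}. With $c_0=\tilde u(t_0,x_0)-u_h(s_0,x_0)$, we have $\sup(U-V)\ge c_0$. Expanding $(t-s)^2$ around $(t_0,s_0)$ gives
\[
[\tilde u(t,x)-\phi(t)]-[u_h(s,x)-\psi(s)]+\frac{(t-t_0)^2+(s-s_0)^2}\delta\le c_0+r.
\]
Let $x\in\mathcal C$, let $y$ be within $\Lambda r$ of $x$, and let $t$ and $s$ be optimal for $U(y)$ and $V(x)$. The last inequality implies
\[
|t-t_0|+|s-s_0|\le C\sqrt{r\delta}=C\delta^2.
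\]
Hence $0<t<T+1$ and $s>0$. Set $\tau=\tau_0-\mu+\kappa$. Since $h\le r$, for large $C_2$ we have
\[
\phi'(t)\ge\tau_0-\kappa=\tau+(1+C_0)\kappa,\qquad \psi(s)-\psi(s-h)\le h\tau.
\]
If $\varphi$ touches $U$ from above at $y$, then $\phi+\varphi$ touches $\tilde u$ from above at $(t,y)$. The first inequality therefore gives (a). The second gives (b), because
\[
V(x)+\psi(s)=u_h(s,x)=\Th u_h(s-h,\cdot)(x)\ge\Th V(x)+\psi(s-h).
\]
Lemma~\ref{lem:core} now contradicts the choice of $\kappa$ as soon as $C_2>C_1$.
\end{proof}

\begin{rem}[Optimality]
The order $1/2$ cannot be improved under these assumptions. Take $N=\lambda=1$, $\sigma=b=0$ and $f(x)=\min\{|x-1|,1\}$. The solution is $u=f$ for every $B$. On $\eps\mathbb N$, with $h=\eps$ and $1/\eps\in\mathbb N$, set
\[
\Th v(x)=\tfrac12\bigl(v(x+\eps)+v(x-\eps)\bigr)+hf(x),\qquad \Th v(O)=v(O)+h.
\]
Then $u_h(x)=\E_xf(Z)$, where $Z$ is the simple random walk absorbed at $O$ and observed at an independent geometric time of mean $1/\eps$. We have $|u_h(x)-u_h(O)|\le\E_xZ=x$, while $u_h(1)-u(1)\ge c\sqrt\eps$ by the central limit theorem. We do not claim that the order $1/4$ is optimal, and particular schemes may converge faster in either case.
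\end{rem}

\subsection{Convergence of stable schemes}
We now consider a family of schemes satisfying (S1)--(S3) with the same $K$ and with widths $\eps_h\to0$ as $h\to0$.

\begin{defi}\label{def:stable}
The family is \emph{stable} if $\|\Th0\|\le Kh$ and if, for every $M>0$, there is an $L$ such that, for all small $h$, the bounds $\|v\|\le M$ and $\|\Th v-v\|\le Mh$ imply \eqref{eq:vertex}.
\end{defi}

\begin{thm}\label{thm:lax}
Assume {\rm(H1)--(H2)} and let $(\Th)$ be stable. Put $B_h=B_{h,\sqrt{\eps_h}}$.
\begin{enumerate}
\item[\rm(i)] For small $h$, the solution of \eqref{eq:dstat} differs by at most $C\sqrt{\eps_h}$ from the Lipschitz solution of \eqref{eq:stat} with $B=B_h$.
\item[\rm(ii)] The family $(B_h)$ is relatively compact in $\mathcal B$. If $B_h\to B$ along a sequence $h\to0$, then along this sequence
\[
\sup_{0\le t\le T}\ \sup_{\Gamma_h}\bigl|\Th^{\lfloor t/h\rfloor}v-S^B_tv\bigr|\to0\qquad\text{for all }v\in BUC(\Gamma)\text{ and }T>0.
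\]
\item[\rm(iii)] If all edges are elliptic, then $\Th^{\lfloor t/h\rfloor}v$ converges in this sense to a continuous limit for every $v\in BUC(\Gamma)$ if and only if $B_h$ converges.
\end{enumerate}
\end{thm}

\begin{proof}
The zero function is a supersolution of \eqref{eq:cell} for $(\tau,p)=(K,0)$ and a subsolution for $(-K,0)$. Hence
\begin{equation}\label{eq:Bbound}
B_h(-K,0)\le0\le B_h(K,0).
\end{equation}
This gives $|B_h(0,0)|\le K$ and the relative compactness. The solution of \eqref{eq:dstat} satisfies $\lambda\|u_h\|\le K$ and $\|\Th u_h-u_h\|\le Kh$. Thus (i) follows from stability, Proposition~\ref{prop:wp}(i) and Theorem~\ref{thm:main}(i).

For (ii), let $v\in C^2(\Gamma)$ be bounded with bounded derivatives, and constant near $O$. By \eqref{eq:Bbound}, $v\in\mathcal D_B$. Moreover $\|\Th v-v\|\le Mh$ for small $h$. On $\Nh$ this follows from (S2) and the bound on $\Th0$, and elsewhere from (S3), by comparing $v$ with parabolas. Nonexpansiveness gives $\|\Th^{n+1}v-\Th^nv\|\le Mh$ for all $n$. By stability, Theorem~\ref{thm:main}(ii) applies with $r=\sqrt{\eps_h}$ and $\Delta\to0$. Such functions $v$ are dense and all the maps are nonexpansive, which proves (ii).

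Finally, if the discrete solutions converge for every $v$, then all limit points of $(B_h)$ have the same semigroup. They coincide by Proposition~\ref{prop:wp}(iii). The converse is contained in (ii).
\end{proof}

\section{Classification of monotone semigroups on the network}\label{sec:feller}
The conditions in $\mathcal B$ account for all limits of stable schemes. We now show that they also account for all junction semigroups.

\begin{thm}\label{thm:feller}
Assume {\rm(H1)--(H2)}. A family $(S_t)$ is a junction semigroup if and only if $S=S^B$ for some $B\in\mathcal B$. If all edges are elliptic, then $B$ is unique.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:wp}, we only have to represent a given junction semigroup $S$. Let $\hat\ell_p(\iota,x)=p^\iota\min\{x,1\}$. For $t>0$, let $B_t\in\mathcal B$ be the normalization of
\[
(\tau,p)\mapsto\tau t-S_t\hat\ell_p(O).
\]

Suppose that a test function touches an orbit $u$ from above at $(t_0,O)$, with $t_0>0$, time derivative $\tau$ and slopes $p$. Fix $\theta>0$. There is a function $w\in BUC(\Gamma)$, equal to $\hat\ell_{p+\theta}$ near $O$, such that for all small $t$
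\[
u(t_0-t,\cdot)\le u(t_0,O)-(\tau-\theta)t+w\qquad\text{on }\Gamma.
\]
Applying $S_t$ and using (C2) and (C4), we get $S_t\hat\ell_{p+\theta}(O)\ge(\tau-2\theta)t$ for small $t$. Therefore
\begin{equation}\label{eq:strong}
\limsup_{t\to0}B_t(\tau,p)\le0.
\end{equation}
In the same way, $\liminf_{t\to0}B_t(\tau,p)\ge0$ for a test function touching from below.

If some edge is coercive, then $u-Kt$ is nonincreasing in time on that edge, and hence at $O$. In this case we replace $B_t$ by $\max\{B_t,\tau-K\}$, which preserves both inequalities.

We claim that $B_t(0,0)$ stays bounded as $t\to0$. Take an orbit with $|u|\le M$ on $[0,2]\times\Gamma$, and choose $\beta$ as in \eqref{eq:barrier} with $4M+2$ in place of $M$. The maximum of
\[
u(t,x)-(2M+1)(t-1)^2-\beta(|x|)
\]
over $[0,2]\times\{|x|\le1\}$ is not attained where $t\in\{0,2\}$ or $|x|=1$. By (C3), it is not attained on an open edge either. So $u$ is touched from above at the vertex, and \eqref{eq:strong} gives an upper bound for $B_t(0,0)$. If all edges are elliptic, the lower bound follows symmetrically. Otherwise $B_t(0,0)\ge-K$.

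Consequently $B_t\to B\in\mathcal B$ along a sequence $t\to0$. Every test function that touches an orbit at the vertex satisfies $B\le0$ if it touches from above, and $B\ge0$ if it touches from below. In particular, all orbits are viscosity solutions of \eqref{eq:evol}.

It remains to show that the orbit $u$ of any $v\in\mathcal D_B$ is Lipschitz. Choose a smooth $\omega:[0,\infty)\to\R$ with bounded derivatives, $\omega'(0)=-1$ and $\omega(+\infty)=+\infty$. For $M$ large and every $\theta\in(0,1)$, the function
\[
\varphi=v+Mt+\theta\omega(|x|)+\frac\theta{1-t},\qquad 0\le t<1,
\]
satisfies $\partial_t\varphi+F^\iota>0$ on the edges and $B(\partial_t\varphi,D\varphi)\ge\theta$ at $O$. Hence $u-\varphi$ attains its maximum at $t=0$. Letting $\theta\to0$ and arguing symmetrically, we find $\|S_tv-v\|\le Mt$ for $t<1$. By (C1) and (C2), $u$ is $M$-Lipschitz in time.

On a coercive edge, this bounds $|\partial_xu|$ by $K(M+K)$. On an elliptic edge, $u(t,\cdot)$ is a viscosity solution of $-M\le F^\iota\le M$. Comparison with $u(t,y)\pm\beta(\cdot-y)$ on $[y,y+1]$ then gives a Lipschitz bound, uniformly on bounded time intervals. Proposition~\ref{prop:wp}(ii) yields $S_tv=S^B_tv$, and we conclude by the density of $\mathcal D_B$.
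\end{proof}

Value functions of minimization problems are concave functions of the data. In this case the only freedom at the vertex is to control the parameters of a sticky condition.

\begin{cor}
Assume {\rm(H1)--(H2)} and let $S$ be a junction semigroup such that each $S_t$ is concave. Then $S=S^B$ with
\[
B(\tau,p)=\sup_{(\eta,\gamma,\vartheta)\in\mathcal K}\{\eta\tau-\gamma\cdot p-\vartheta\}
\]
for a set $\mathcal K$ of triples in which $(\eta,\gamma)$ is a probability vector. If all edges are elliptic and each $S_t$ is linear, then $B(\tau,p)=\eta\tau-\gamma\cdot p$ for a single probability vector.
\end{cor}

\begin{proof}
The set $\{(\tau,p):S_t\hat\ell_p(O)\ge\tau t\}$ is convex. By \eqref{eq:normal}, the functions $B_t$ of the preceding proof are convex, and so is $B$. The subgradients of a convex junction function have the form $(\eta,-\gamma)$ with $(\eta,\gamma)$ a probability vector. In the linear elliptic case the functions $B_t$ are linear.
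\end{proof}

The last assertion is the classical linear condition of \cite{Fe,FW,KPS}.

\section{The Euler--Maruyama scheme with overshoot}\label{sec:euler}
In this section all edges are elliptic and there is a single controller, so that we drop $a'$ from the notation. Let $\xi$ be a centered random variable of variance one that takes finitely many values. On $\Gamma_h=\Gamma$, we stop the Euler step at the vertex:
\begin{equation}\label{eq:EMedge}
\Th v(\iota,x)=\inf_{a\in A}\Bigl\{hf^\iota(x,a)+\E\,v^\iota\Bigl(\bigl(x+hb^\iota(x,a)+\sqrt h\,\sigma^\iota(x,a)\xi\bigr)^+\Bigr)\Bigr\},\qquad x>0.
\end{equation}
At $O$ we use the residence and re-emission rule of \cite{BBC}, with arbitrary distances $d^\iota>0$:
\begin{equation}\label{eq:EMvertex}
\Th v(O)=\frac\eta{\eta+\sqrt h}\bigl(v(O)+h\theta\bigr)+\frac{\sqrt h}{\eta+\sqrt h}\sum_{\iota\in\mathcal I}\gamma^\iota v^\iota(d^\iota\sqrt h).
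\end{equation}
Here $\eta\ge0$, $|\theta|\le K$, and the weights $\gamma^\iota$ are positive with sum one. For small $h$, conditions (S1)--(S3) hold with $\eps$ a fixed multiple of $\sqrt h$ and $\Nh=\{|x|\le\eps\}$. We take $r=\sqrt\eps$, which is of order $h^{1/4}$.

Start the controlled Euler chain of edge $\iota$ at $d^\iota\sqrt h$, without truncation. Let $\nu$ be its exit time from $(0,r]$ and $Y$ its exit position. The negative part $Y^-$ is the overshoot. Taking the infimum and the supremum over adapted controls, define
\[
\underline c_h^\iota=d^\iota+h^{-1/2}\inf\E Y^-,\qquad \overline c_h^\iota=d^\iota+h^{-1/2}\sup\E Y^-.
\]

\begin{thm}\label{thm:euler}
The scheme \eqref{eq:EMedge}--\eqref{eq:EMvertex} is stable. On bounded sets, $B_h$ differs by $O(h^{1/4})$ from the normalization of
\begin{equation}\label{eq:EMeff}
G_h(\tau,p)=\eta(\tau-\theta)-\sum_{\iota\in\mathcal I}\gamma^\iota\min\{\underline c_h^\iota p^\iota,\overline c_h^\iota p^\iota\}.
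\end{equation}
Suppose in addition that each $\sigma^\iota$ is constant and that $\xi=\pm1$. In each of the following cases, the solution of \eqref{eq:dstat} converges uniformly, with error $O(h^{1/4})$, to the Lipschitz solution of the stationary problem with the indicated junction condition.
\begin{enumerate}
\item[\rm(i)] If $d^\iota=\sigma^\iota$ and $b^\iota(0,\cdot)$ takes both positive and negative values for every $\iota$, the condition is
\begin{equation}\label{eq:wrong}
\sum_{\iota\in\mathcal I}\gamma^\iota\sigma^\iota\min\{\partial_xu^\iota(0),\,2\partial_xu^\iota(0)\}=\eta(\lambda u(O)-\theta).
\end{equation}
\item[\rm(ii)] If $d^\iota=\sigma^\iota/2$ for every $\iota$, the condition is
\begin{equation}\label{eq:right}
\sum_{\iota\in\mathcal I}\gamma^\iota\sigma^\iota\partial_xu^\iota(0)=\eta(\lambda u(O)-\theta).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Stability.} Clearly $\|\Th0\|\le Kh$. Let $\|v\|\le M$ and $\|\Th v-v\|\le Mh$, and take $\beta$ as in \eqref{eq:barrier} with $M+1$ in place of $M$. On a fixed edge, put $g(0)=0$ and $g(x)=\beta(x+\eps)$ for $x>0$. Since $g(x^+)\le\beta(x+\eps)$ for $x\ge-\eps$, Taylor's formula gives
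\[
\Th g\le g-(M+\tfrac12)h\qquad\text{on }(0,1]
\]
for small $h$. If $v-v(O)-g$ had a positive supremum on the edge, an almost maximal point would lie in $(0,1]$ and satisfy $\Th v<v-Mh$. Hence $v-v(O)\le g$. The same argument with $-g$ completes the proof of \eqref{eq:vertex}.

\emph{The effective condition.} The function $(x+\eps)(r+\eps-x)$ is nonnegative along the chain up to time $\nu$. For small $h$, its conditional expectation decreases by at least $h/(2K^2)$ at each step. Therefore, under every control,
\begin{equation}\label{eq:exit}
h\E\nu\le Cr\sqrt h,\qquad \E Y^+=d^\iota\sqrt h+\E Y^-+O(r\sqrt h),\qquad \mathbb P(Y>r)\le C\sqrt h/r\le Cr.
\end{equation}
Let $(\tau,p)$ lie in a bounded set and satisfy $B_h(\tau,p)=0$, so that $W=W_{\tau,p}$ vanishes at $O$. Dynamic programming for \eqref{eq:cell}, together with \eqref{eq:exit}, gives
\begin{align*}
W^\iota(d^\iota\sqrt h)&=\inf\E\Bigl[\sum_{n<\nu}\frac{h(f_n-\tau)}{(1+h)^{n+1}}+\frac{p^\iota Y^+}{(1+h)^\nu}\Bigr]\\
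&=\sqrt h\,\bigl(\min\{\underline c_h^\iota p^\iota,\overline c_h^\iota p^\iota\}+O(r)\bigr),
\end{align*}
where $f_n$ is the running cost at step $n$. The equation $h\tau=\Th W(O)$ then becomes $G_h(\tau,p)=O(r)$. The function $c\mapsto G_h(\tau-c,p+c)$ decreases at rate at least $\sum_\iota\gamma^\iota d^\iota$. Together with \eqref{eq:normal} and \eqref{eq:Bbound}, this proves the assertion on $B_h$.

\emph{The two special cases.} We omit $\iota$. After $n$ steps the position is $(d+\sigma j_n)\sqrt h+D_n$, where $j_n$ is a simple random walk and the accumulated drift satisfies $|D_n|\le Khn$. We always have $0\le Y^-\le\sigma\sqrt h+Kh$.

Let $d=\sigma$. For small $h$, some constant control has negative drift on $(0,r]$. Under this control $j_{\nu-1}\ge0$, so $Y^-\le|D_\nu|$. By \eqref{eq:exit}, $\underline c_h=\sigma+O(r)$. Another constant control has positive drift on $(0,r]$. Under it, $Y\le0$ forces $j_\nu\le-2$, so that $Y^-\ge\sigma\sqrt h-D_\nu$ on this event. By \eqref{eq:exit}, $\overline c_h=2\sigma+O(r)$.

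Let $d=\sigma/2$. Under every control, outside an event of probability $O(r)$ we have $Y\le0$ and $Kh\nu<\sigma\sqrt h/2$. In that case $j_\nu=-1$ and $Y^-=\sigma\sqrt h/2-D_\nu$. Hence both $\underline c_h$ and $\overline c_h$ equal $\sigma+O(r)$.

In both cases, Theorem~\ref{thm:main}(i) applies with $\Delta=O(r)$.
\end{proof}

\begin{rem}[Control of the overshoot]
The distance $d^\iota=\sigma^\iota$ is the one for which \eqref{eq:EMvertex} is formally consistent with \eqref{eq:right}, yet it leads to \eqref{eq:wrong}. A displacement of order $h$ decides whether the chain is caught at the vertex or gets one more step, and this doubles the probability of a long excursion. The lattice of \cite{BBC} avoids the effect because the drift enters only through the transition probabilities.
\end{rem}

\appendix
\section{Proofs for the error estimates}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
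Write $F=F^\iota$ and $I=(x_0-\eps,x_0+\eps)\cap(0,\infty)$. The function $w$ is semiconvex, with $w''\ge-1/r$. If $y$ is a maximizer at $x\in I$, then $q=(y+z-x)/r$ satisfies $|q|\le L$, and hence $|x-y|\le2Lr$.

Suppose that $w$ is twice differentiable at $x\in I$, and let $X>w''(x)$. Then $w'(x)=q$ and, for small $\xi$ and $\zeta$,
\[
U(y+\zeta)\le U(y)+q\zeta+\tfrac12X\xi^2+\tfrac1{2r}(\xi-\zeta)^2.
\]
Minimizing in $\xi$ gives $(q,Y)\in J^{2,+}U(y)$ with $Y=X/(1+rX)$, and \eqref{eq:F2} applies to the pair $X,Y$. Letting $X\downarrow w''(x)$, we obtain a constant $C'$ such that
\begin{equation}\label{eq:ae}
\tau+F(x,w'(x),w''(x))\le C'r\qquad\text{for a.e. }x\in I.
\end{equation}

From now on, $y$ and $q$ correspond to $x_0$. We have $(q,1/r)\in J^{2,+}U(y)$. By \eqref{eq:F2} with $X=2/r$ and $Y=1/r$, also $\tau+F(x_0,q,2/r)\le C'r$. Given a large constant $C''$, we can therefore define $X$ as the smallest number in $[-1/r,2/r]$ such that
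\begin{equation}\label{eq:X}
\tau+F(x_0,q,X)\le C'r+C''\eps/r.
\end{equation}
We claim that the parabola
\[
P(x)=w(x_0)+q(x-x_0)+\tfrac12X(x-x_0)^2
\]
lies below $w$ on $\overline I$.

If $X=-1/r$, this follows from the definition of $w$. Otherwise equality holds in \eqref{eq:X}. For large $C''$, \eqref{eq:F1} then gives $\tau+F(x,q',X)>C'r$ whenever $x\in I$ and $|q'-q|\le3\eps/r$. Put $g=w'-P'$, using the right-continuous version. By \eqref{eq:ae} and the monotonicity of $F$, we have $g'>0$ almost everywhere on the set where $|g|\le\eps/r$.

By semiconvexity, the singular part of the derivative of $g$ is nonnegative, and $g(x_0-)\le0\le g(x_0)$. Suppose that $g$ takes a negative value to the right of $x_0$. Since it has no downward jumps, there is an interval $(x_1,x_2)$ with $g(x_1)=0$ on which $-\eps/r\le g<0$. But $g$ is increasing on such an interval, a contradiction. Thus $g\ge0$ to the right of $x_0$ and, symmetrically, $g\le0$ to the left. This proves the claim.

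By (S1) and (S2), $\Th w(x_0)\ge\Th P(x_0)$. The conclusion follows from (S3) and \eqref{eq:X}, since $|q|\le L$ and $|X|\le2/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Adding a constant to $V$, we assume $m=0$. We may also assume $\kappa>C_1(r+\eps/r)$. Below, $c$ denotes constants depending only on $L$, and $C$ constants depending on $K$ and $L$. We choose $\Lambda$ larger than all the constants $c$, and then $C_1$ large.

We shall use the following consequence of Lemma~\ref{lem:conv}. Let $w$ be of the form \eqref{eq:supconv} on an edge, and let $x_0\in\mathcal C\setminus\Nh$ minimize $V-w$ on that edge up to an error $hr$. Then the hypothesis of Lemma~\ref{lem:conv} cannot hold at $x_0$ with $\tau(x_0)+\kappa-Cr$ in place of $\tau$. Indeed, by (S1) and (S2) it would give
\begin{equation}\label{eq:exclude}
\Th V(x_0)-V(x_0)\ge\Th w(x_0)-w(x_0)-hr\ge h\bigl(\tau(x_0)+\kappa-C(r+\eps/r)\bigr),
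\end{equation}
contrary to (b).

\medskip\noindent\emph{Step 1: the contact set reaches the vertex.}
Choose an edge on which $\sup(U-V)=0$. Define $w$ on it with $J=[0,\infty)$ and $z=0$. Then $U\le w\le U+cr$, and maximizers satisfy $|x-y|\le2Lr$. An almost minimal point $x_0$ of $V-w$ satisfies $V(x_0)\le U(x_0)+cr$, so it belongs to $\mathcal C$.

If $x_0>(2L+1)r$, the maximizers for points within $\eps$ of $x_0$ are positive, and (a) leads to \eqref{eq:exclude}. Hence $x_0\le(2L+1)r$. By \eqref{eq:vertex},
\begin{equation}\label{eq:contact}
V\le U+cr\qquad\text{on }\Gamma_h\cap\{|x|\le2r\}.
\end{equation}
This set is therefore contained in $\mathcal C$, and (a) holds for $|x|\le\Lambda r$.

\medskip\noindent\emph{Step 2: a critical slope on each edge.}
Fix an arbitrary edge and omit $\iota$. Put
\[
G(q,X)=\tau(O)+\kappa+F(0,q,X),\qquad a=\limsup_{y\downarrow0}\frac{U(y)-U(0)}y\in[-L,L].
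\]
Let $p$ be the largest number in $[a,L+1]$ such that
\begin{equation}\label{eq:critical}
G(q,X)\le0\qquad\text{for all }q\in[a,p)\text{ and all }X\in\R.
\end{equation}
We construct a function $w$ of the form \eqref{eq:supconv} with three properties:
\begin{enumerate}
\item[(1)] $|w-U|\le cr$ on the edge;
\item[(2)] $w(x)-px$ is nondecreasing on $[0,2r]$;
\item[(3)] the hypothesis of Lemma~\ref{lem:conv} holds at every $x_0\in\mathcal C\setminus\Nh$ on the edge, with $\tau(x_0)+\kappa-Cr$ in place of $\tau$ and $L+4$ in place of $L$.
\end{enumerate}
Choose $C_3$ such that
\[
|\tau(y)-\tau(O)|+|F(y,q,0)-F(0,q,0)|\le C_3r\qquad\text{for }0\le y\le(2L+3)r,\ |q|\le L+1.
\]

\smallskip\noindent Case 1: $G(p,0)\le C_3r$.
Extend $U$ to $J=\R$ by $U(y)=U(0)+py$ for $y<0$. We claim that $G(q,Y)\le C_3r$ for every $(q,Y)\in J^{2,+}U(y)$ with $y\le0$. For $y<0$ we have $q=p$ and $Y\ge0$. For $y=0$ we have $a\le q\le p$. If $q<p$ we use \eqref{eq:critical}, and if $q=p$ the affine piece again forces $Y\ge0$. This proves the claim.

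Take $z=(L+4)r$. All maximizers satisfy $|x-z-y|\le(L+1)r$. This gives (1), and it gives (3) when combined with (a) and the claim. For $x\le2r$ the maximizers are negative, so $w$ is affine with slope $p$ on $[0,2r]$. This proves (2).

\smallskip\noindent Case 2: $G(p,0)>C_3r$.
By \eqref{eq:critical} and continuity, $p=a$. Let $q<p$ be close to $p$. By (a) and the choice of $C_3$, the function $U(y)-qy$ has no local maximum in $(0,(2L+3)r)$. It exceeds its value at $0$ along a sequence $y\downarrow0$, so it is nondecreasing on this interval. Letting $q\uparrow p$, we see that $U(y)-py$ is nondecreasing there as well.

Take $J=[0,\infty)$ and $z=pr$. Then
\begin{equation}\label{eq:shift}
w(x)-px=\max_{y\ge0}\Bigl\{U(y)-py-\frac{(x-y)^2}{2r}\Bigr\}-\frac{p^2r}2.
\end{equation}
For $x>0$, the expression in braces has upper right derivative $x/r>0$ at $y=0$. Hence all maximizers are positive, and they satisfy $|x-y|\le2Lr$. This gives (1) and, by (a), also (3). Property (2) follows by translating $x$ and $y$ to the right by the same amount in \eqref{eq:shift}.

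\smallskip
In both cases, (1) and \eqref{eq:contact} show that the almost minimal points of $V-w$ on the edge belong to $\mathcal C$. By (3) and \eqref{eq:exclude}, they belong to $\Nh$. A grid point outside $\Nh$ lies to the right of all of them. Using (2), we conclude that
\begin{equation}\label{eq:transfer}
\inf_{\Gamma_h\cap\{|x|\le2r\}}(V-\ell_p)=\inf_{\Nh}(V-\ell_p),
\end{equation}
where $p=(p^\iota)$ now collects the slopes of all the edges.

\medskip\noindent\emph{Step 3: the junction inequality for $U$.}
By \eqref{eq:transfer} and \eqref{eq:vertex},
\begin{equation}\label{eq:secant}
V(x)-V(O)\ge\ell_p(x)-c\eps\qquad\text{for }x\in\Gamma_h,\ |x|\le2r.
\end{equation}
Every edge has a grid point with $r\le|x|\le2r$. Using \eqref{eq:vertex} at that point, we get
\[
p^\iota\le L+c\eps/r<L+1.
\]
By the maximality of $p^\iota$ and continuity, there exist $q^\iota>p^\iota$, arbitrarily close to $p^\iota$, and $X^\iota\in\R$ such that $G^\iota(q^\iota,X^\iota)>0$. Since $q^\iota>a^\iota$, the function equal to $U(O)+q^\iota y+\frac12X^\iota y^2$ on each edge touches $U$ from above at $O$. All the edge inequalities fail for this test function, so (a) gives $B(\tau(O),q)\le-\kappa$. Letting $q\to p$, we obtain
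\begin{equation}\label{eq:Bsub}
B(\tau(O),p)\le-\kappa.
\end{equation}

\medskip\noindent\emph{Step 4: the junction inequality for $V$.}
Assume (D1) and put $\widehat V=V-V(O)$. For $|x|\le r$ we have $\widehat V\ge-2Lr$, so (b) and \eqref{eq:contact} give
\[
\Th\widehat V\le(1+h)\widehat V+h(\tau(O)+3Lr).
\]
For $r<|x|\le2r$, \eqref{eq:secant} gives $\widehat V\ge\ell_{p-c\eps/r}$. By (S2), values beyond $2r$ do not enter the cell problem. Comparison yields
\[
W_{\tau(O)+3Lr,\,p-c\eps/r}(O)\le\widehat V(O)=0.
\]
Hence $B_{h,r}(\tau(O),p)\ge-c(r+\eps/r)$. Together with \eqref{eq:Bsub} and (D1), this proves the lemma in the first case.

Assume (D2). By \eqref{eq:transfer}, some $x\in\Nh$ minimizes $V-\ell_p$ on $\Gamma_h\cap\{|x|\le2r\}$ up to an error $hr$. By (S1), (S2) and (b),
\[
\Th\ell_p(x)\le\ell_p(x)+h\bigl(\tau(O)+(L+1)r\bigr).
\]
Since $(L+1)r\le1$, (D2) gives $B(\tau(O),p)\ge-\Delta-(L+1)r$. We conclude again by \eqref{eq:Bsub}.
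\end{proof}

\section{Proofs for the well-posedness of the junction problems}\label{app:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
\emph{Step 1: an equivalent junction function.}
Let $\widetilde B\in\mathcal B$ be the maximum of $B$ and of the functions
\[
\frac{\tau-p^\iota/K-K}{1+1/K},\qquad \Gamma^\iota\text{ coercive}.
\]
Then $B$ and $\widetilde B$ have the same Lipschitz solutions. The supersolutions are the same because $\tau-p^\iota/K-K\ge0$ implies $\tau+F^\iota\ge0$. A Lipschitz subsolution of \eqref{eq:evol} satisfies $\partial_tu+|\partial_xu|/K\le K$ almost everywhere on a coercive edge. Hence
\[
u(t,O)\le u^\iota(t-s,s/K)+Ks\qquad\text{for }0\le s\le t,
\]
and every test function touching from above at $O$ satisfies $\tau-p^\iota/K-K\le0$. In the stationary case the same conclusion follows from $\lambda u+|\partial_xu|/K\le K$.

Moreover, if $B(\tau_0,p)=0$, then $\widetilde B(\tau_1,p)=0$ for some $\tau_1\le\tau_0$ bounded in terms of $K$, $\tau_0$ and $p$.

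\medskip\noindent\emph{Step 2: a consistent scheme.}
Let $1/\eps\in\mathbb N$ and $h=\eps^2/(3K^2)$. Use the grid $\eps\mathbb N$ on each edge, with $\Nh=\{O\}$. With the centered differences $D_\eps$ and $D_\eps^2$, set
\[
\Th v=v-h\bigl[F^\iota(x,D_\eps v,D_\eps^2v)-K\eps D_\eps^2v\bigr]\qquad\text{for }x\ne O.
\]
Let $\Th v(O)$ be the unique solution $z$ of
\begin{equation}\label{eq:FDvertex}
\widetilde B\Bigl(\frac{z-v(O)}h,\Bigl(\frac{v^\iota(\eps)-z}\eps\Bigr)_{\iota\in\mathcal I}\Bigr)=0.
\end{equation}
Conditions (S1)--(S3) hold. Condition (D2) holds for $\widetilde B$ with $\Delta=Rh/\eps\le R\eps$.

If $v\in\mathcal D_B$, then $\|\Th v-v\|\le Mh$ for some $M$ and all small $\eps$. At $O$, this follows from \eqref{eq:FDvertex} and monotonicity, which give $|z-v(O)|\le h|\tau_1|$. Consequently $\|\Th^{n+1}v-\Th^nv\|\le Mh$ for every $n$, and the solution of \eqref{eq:dstat} satisfies
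\[
\|u_h-v\|\le\|v\|+M/\lambda.
\]
For the latter bound we may choose $v$ with all its slopes at $O$ equal to $B(0,0)$, and $\tau_0=-B(0,0)$.

\medskip\noindent\emph{Step 3: Lipschitz bounds in space.}
Suppose that $\|v\|\le M$ and $\|\Th v-v\|\le Mh$. Take $\beta$ as in \eqref{eq:barrier} with $M+1$ in place of $M$, and let $y\ge0$ be a node. For small $\eps$, the maximum of $v-\beta(\cdot-y)$ over the nodes of $[y,y+1]$ is attained neither at an interior node nor at $y+1$. Hence $v(x)-v(y)\le\beta(x-y)$ on this interval. On an elliptic edge the lower bound follows in the same way.

On a coercive edge, \eqref{eq:FDvertex} implies $v^\iota(\eps)-v(O)\ge-C\eps$. Let $C'>\max\{C,K(M+K)\}$ and let $x>0$ be a node. The maximum of $v(y)+C'y$ over the nodes of $[0,x]$ is not attained at $O$. By coercivity, it is not attained at an interior node either. Thus $v(x)-v(y)\ge-C'(x-y)$ for $y\le x$.

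\medskip\noindent\emph{Step 4: proof of {\rm(i)} and {\rm(ii)}.}
By Steps 2 and 3, the discrete stationary solutions are uniformly bounded and Lipschitz. So are the discrete evolutions starting in $\mathcal D_B$, on bounded time intervals. Subsequences therefore converge locally uniformly. Since $h/\eps\to0$, the scheme is consistent also at $O$, and the argument of \cite{BS} shows that the limits are Lipschitz solutions.

Theorem~\ref{thm:main} compares these discrete solutions with any Lipschitz solution. It gives uniqueness and uniform convergence of the whole family, and so proves (i).

By density and nonexpansiveness, $\Th^{\lfloor t/h\rfloor}v$ converges uniformly for every $v\in BUC(\Gamma)$, and we call the limit $S^B_tv$. Properties (C1) and (C2) pass to the limit. The orbits are uniform limits of viscosity solutions, hence viscosity solutions. Every Lipschitz solution is an orbit: apply Theorem~\ref{thm:main}(ii) with discrete data in $\mathcal D_B$ close to its initial datum. The uniqueness of $S^B$ follows by density.

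To prove (C4), let $g=\cosh(n|x|)$ with $1\le n\le1/\eps$. For $c\ge0$ we have
\[
\Th(w+cg)\le\Th w+c(1+Cn^2h)g.
\]
On the edges this follows from \eqref{eq:F1}, and at $O$ from (S1), (S2) and $\eps^2=3K^2h$. If $v=w$ for $|x|\le\rho$, then $|v-w|\le Ce^{-n\rho}g$. Therefore
\[
|S^B_tv(O)-S^B_tw(O)|\le Ce^{-n\rho+Cn^2t},
\]
and the choice $n=t^{-1/2}$ gives (C4).

\medskip\noindent\emph{Step 5: proof of {\rm(iii)}.}
Let $B\ne B'$. By \eqref{eq:normal}, after exchanging them if necessary, there are $(\tau,p)$ and $\theta>0$ with $B(\tau,p)<-\theta$ and $B'(\tau,p)>\theta$. By ellipticity, we can choose $v\in C^2(\Gamma)\cap BUC(\Gamma)$ with $Dv=p$ and
\[
\tau+F^\iota(0,p^\iota,\partial_{xx}v^\iota(0))=0\qquad\text{for all }\iota.
\]
Set
\[
\varphi_\pm=v+\tau t\pm\theta\bigl(t-|x|+M|x|^2\bigr).
\]
Choose $M$ large and then $\rho<1/M$ small. On $\{|x|\le\rho\}$, the function $\varphi_+$ satisfies strictly all the subsolution inequalities for $B$, both on the closed edges and at the junction. Likewise, $\varphi_-$ satisfies strictly all the supersolution inequalities for $B'$. At $t=0$ we have $\varphi_+\le v\le\varphi_-$, with strict inequalities where $|x|=\rho$. Comparison with these smooth functions gives, for small $t>0$,
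\[
S^{B'}_tv(O)\le v(O)+(\tau-\theta)t<v(O)+(\tau+\theta)t\le S^B_tv(O).
\]
Hence $S^B\ne S^{B'}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} Y.~Achdou and N.~Tchou, Hamilton--Jacobi equations on networks as limits of singularly perturbed problems in optimal control: dimension reduction, \emph{Comm. Partial Differential Equations} 40 (2015).
\bibitem{AGLM} L.~Alvarez, F.~Guichard, P.-L.~Lions and J.-M.~Morel, Axioms and fundamental equations of image processing, \emph{Arch. Rational Mech. Anal.} 123 (1993).
\bibitem{BCh} G.~Barles and E.~Chasseigne, \emph{On Modern Approaches of Hamilton--Jacobi Equations and Control Problems with Discontinuities}, Birkh\"auser, 2024.
\bibitem{BS} G.~Barles and P.~E.~Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).
\bibitem{BBC} A.~Basti, J.~Berry and F.~Camilli, Markov chain approximation of sticky diffusions and Hamilton--Jacobi--Bellman equations on networks, arXiv:2607.26709.
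\bibitem{BC} J.~Berry and F.~Colantoni, Sticky diffusions on star graphs: characterization and It\^o formula, arXiv:2411.05441.
\bibitem{CF} F.~Camilli and M.~Falcone, An approximation scheme for the optimal control of diffusion processes, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 29 (1995).
\bibitem{Ca} P.~Cardaliaguet, A note on contractive semi-groups on a 1:1 junction for scalar conservation laws and Hamilton--Jacobi equations, preprint, 2024.
\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
\bibitem{CL} M.~G.~Crandall and P.-L.~Lions, Two approximations of solutions of Hamilton--Jacobi equations, \emph{Math. Comp.} 43 (1984).
\bibitem{Fe} W.~Feller, The parabolic differential equations and the associated semi-groups of transformations, \emph{Ann. of Math.} 55 (1952).
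\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell, Diffusion processes on graphs and the averaging principle, \emph{Ann. Probab.} 21 (1993).
\bibitem{GIM} G.~Galise, C.~Imbert and R.~Monneau, A junction condition by specified homogenization and application to traffic lights, \emph{Anal. PDE} 8 (2015).
\bibitem{GK} J.~Guerand and M.~Koumaiha, Error estimates for a finite difference scheme associated with Hamilton--Jacobi equations on a junction, \emph{Numer. Math.} 142 (2019).
\bibitem{IM} C.~Imbert and R.~Monneau, Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 50 (2017).
\bibitem{Ja} E.~R.~Jakobsen, On error bounds for approximation schemes for non-convex degenerate elliptic equations, \emph{BIT} 44 (2004).
\bibitem{KT} L.~Koralov and X.~Tao, A criterion for convergence of diffusion processes on graphs, arXiv:2609.22520.
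\bibitem{KPS} V.~Kostrykin, J.~Potthoff and R.~Schrader, Brownian motions on metric graphs, \emph{J. Math. Phys.} 53 (2012).
\bibitem{LS} P.-L.~Lions and P.~E.~Souganidis, Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions, \emph{Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl.} 28 (2017).
\bibitem{Mo} P.~S.~Morfe, Convergence \& rates for Hamilton--Jacobi equations with Kirchoff junction conditions, \emph{NoDEA Nonlinear Differential Equations Appl.} 27 (2020).
\bibitem{Pi} A.~Pilipenko, Functional limit theorems for perturbed random walks, arXiv:2609.17262.
\end{thebibliography}

\end{document}
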